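# On Cross Validation for the Number of Factors: A Spectral Threshold and a Phase Transition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what entrywise cross validation (CV) estimates when it is used to choose the number of factors in a large panel. The panel is treated as fixed and only the sample split is random, so no model of dependence is needed. When the residual variance is homogeneous across units and periods, we derive the exact limit of the CV criterion, allowing arbitrarily many EM iterations at every candidate rank. The limit depends on the data only through their singular values. Apart from boundary cases, CV either counts the singular values above an explicit threshold or selects the largest number of factors permitted. This gives the exact boundary of consistency in approximate factor models. In a square panel with AR(1) errors, ten-fold CV is consistent when the autocorrelation is below a critical value of about 0.54 and inconsistent above it. A data-driven training fraction restores consistency whatever the strength of the weak dependence. Under white noise, the threshold tends to the optimal hard threshold of Gavish and Donoho as the training fraction tends to one.

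**JEL Classification:** C23, C38, C52, C55

**Key Words:** Approximate factor models; Cross validation; EM algorithm; Missing values; Phase transition; Weak factors

## 1 Introduction

From Chamberlain and Rothschild (1983) onward, the defining feature of an approximate factor model has been that its idiosyncratic errors may be correlated. The standard estimators of the number of factors, such as those of Bai and Ng (2002), Onatski (2010) and Ahn and Horenstein (2013), are built to tolerate this correlation.

Cross validation offers a different route, which goes back to Wold (1978). One hides randomly chosen entries, fits $R$ factors to the rest, and chooses the $R$ that best predicts the hidden entries. The fit is usually computed by the EM algorithm; see Stock and Watson (2002) and Bro et al. (2008). Su, Miao and Jin (2019, SMJ hereafter; published as Jin et al. (2021)) prove consistency for strong factors. Their protection against overestimation rests on two high-level conditions. One restricts the spurious singular vectors. The other restricts conditional moments of the held-out errors, and it fails for Gaussian AR(1) errors with any nonzero coefficient (Remark 3 below).

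Other available results do not settle the case of dependent errors. Owen and Perry (2009) and Perry (2009) analyze block hold-outs under white noise, and the latter studies Wold's method by simulation. Josse and Husson (2012) propose approximations to leave-one-out CV. For networks with independent edges, Li et al. (2020) rule out underestimation, and Yang et al. (2025) obtain consistency by adding a penalty. Zeng et al. (2019) and Wei and Chen (2020) give sufficient conditions for different procedures that split rows and then columns. Zeng et al. (2026) derive eigenvalue thresholds for incomplete panels with serially independent errors. We know of no earlier result that identifies the limit of the entrywise CV criterion, or the amount of correlation that it tolerates.

In this paper we answer both questions. We condition on the panel and show that CV is asymptotically a deterministic function of its singular values (Theorem 3.1). On one side of an explicit boundary, CV coincides with an information criterion whose penalty we compute. This is a counterpart, for principal components, of the equivalences of Stone (1977) and Shao (1997). On the other side, every additional factor improves the criterion. Theorem 3.2 translates this into the boundary of consistency for approximate factor models and shows how to choose the split so as to stay on the right side of it.

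That subsampling a fixed matrix adds independent noise to it is an observation of Achlioptas and McSherry (2007). We analyze this noise with the matrix concentration theory of Bandeira et al. (2023, 2024) and Brailovskaya and van Handel (2024). The main difficulty lies elsewhere. When $R$ exceeds the number of factors there is no eigenvalue gap, the usual contraction arguments for EM fail, and the iterates might concentrate on a few rows and diverge on the hidden entries. We prove that a barrier in the training loss prevents this at all iterations (Theorem 2.1).

Section 2 studies EM estimation at an arbitrary rank. Section 3 contains the results on CV, and Section 4 concludes. Appendices A and B give the proofs for Sections 2 and 3.

NOTATION. For a matrix $A$, we write $\|A\|$, $\|A\|_{\rm sp}$ and $\|A\|_\infty$ for the Frobenius, spectral and entrywise maximum norms. Its singular values are $\sigma_1(A)\ge\sigma_2(A)\ge\cdots$, and $S_R(A)$ is any rank-$R$ truncated singular value decomposition (SVD). The Hadamard product is $\circ$, and $\langle A,B\rangle={\rm tr}(A'B)$. The panel $X$ is $T\times N$, and $n=N+T\to\infty$. The constant $M$ may change from line to line.

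## 2 EM Estimation with an Arbitrary Number of Factors

### 2.1 EM estimation

Independently of everything else, each cell of $X$ is used for training with probability $p\in(0,1)$, is used for validation with probability $\bar p\in(0,1-p]$, and is otherwise missing. Let $G$ and $\bar G$ be the indicator matrices of the training and validation cells. The two probabilities may depend on $n$ if they have positive limits, which are then used in all limiting formulas.

An EM step at rank $R$ is the map
$$B\mapsto S_R\big(B+G\circ(X-B)\big).$$
Fix $R_{\max}$ and put $\hat C_0=0$. We consider three ways to compute $\hat C_1,\dots,\hat C_{R_{\max}}$.

**(S) Sequential start.** Start from $S_R\big(\hat C_{R-1}+p^{-1}G\circ(X-\hat C_{R-1})\big)$ and take $\ell_R$ steps, where $\ell_R/\ln n\to\infty$.

**(Z) Zero-filled start.** Start from $S_R(p^{-1}G\circ X)$ and take any number $\ell_R\ge0$ of steps.

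**(Z′) Common imputation.** Compute $\hat C_{R_{\max}}$ by (Z) and put $\hat C_R=S_R(\hat C_{R_{\max}})$.

The $\ell_R$ may depend on the training data and have no upper bound. When $\ell_R=\infty$, take any limit point of the iterates. For complete panels, SMJ's two estimators are (Z) with $\ell_R=0$ and (Z′). Scheme (Z) with $\ell_R>0$ is the subject of the conjecture in their footnote 2. Increasing the rank in stages, as in (S), follows Jain and Netrapalli (2015).

### 2.2 Asymptotic properties of the EM estimators

Let $X$ be nonrandom. For a fixed $K<R_{\max}$, write $C=S_K(X)=F\Sigma\Lambda'$ with $F'F=\Lambda'\Lambda=I_K$, and put $E=X-C$. We make the following assumptions.

**Assumption A.1** (i) $T/N\to c\in(0,\infty)$. The eigenvalue distribution of $EE'/N$ converges weakly to a law $\mu$ whose support has upper end $x_+<\infty$. Also $\|E\|_{\rm sp}^2/N\to x_+$ and $\int(x_+-y)^{-2}\mu(dy)=\infty$.

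(ii) $\|X\|_{\rm sp}\le n^M$, and $\sigma_r(X)^2/N\to x_r\in(x_+,\infty]$ for $r\le K$.

**Assumption A.2** $\|F\|_\infty+\|\Lambda\|_\infty+N^{-1/2}\|E\|_\infty=O(n^{-\gamma})$ for some $\gamma>0$.

**Assumption A.3** For every integer $m\ge0$,
$$\max_t\Big|\frac1N\sum_i(E_{ti}^2-1)[(E'E/N)^m]_{ii}\Big|+\max_i\Big|\frac1N\sum_t(E_{ti}^2-1)[(EE'/N)^m]_{tt}\Big|\to0.$$

**Assumption A.4** (for (Z) and (Z′) only) The rows and columns of $C$ have norm $o(\sqrt n)$, uniformly.

Assumption A.1 allows finitely many outlying singular values of any strengths, equal or not. Its integral condition holds at the usual square-root edge. Assumption A.2 says that no unit, period or entry dominates. Assumption A.3 is a sample version of homoskedasticity, with the residual variance normalized to one. Theorem 3.2 verifies it under general correlation in both dimensions. Assumption A.4 makes the noise created by zero-filling the common component negligible. It allows evenly spread factors with $\sigma_r(X)^2\asymp TN^{\alpha}$ for any $\alpha<1$.

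Put $x_r=x_+$ for $r>K$, and let $R_0=\#\{r:x_r=\infty\}$. With $\kappa=(1-p)/p$, define for $x>x_+$
$$a(x)=c\int\frac{\mu(dy)}{x-y},\qquad b(x)=a(x)+\frac{1-c}{x},\qquad \Phi(x)=x\,[1+\kappa a(x)]\,[1+\kappa b(x)].$$
Here $b$ is the Stieltjes transform of the limiting spectrum of $E'E/N$. The function $\Phi$ is familiar from information-plus-noise matrices with i.i.d. noise (Dozier and Silverstein (2007), Capitaine (2014)).

Both $a$ and $b$ are power series in $1/x$ with nonnegative coefficients, so $\ln\Phi$ is strictly convex in $\ln x$. Its slope is
$$1-\frac{\kappa x|a'(x)|}{1+\kappa a(x)}-\frac{\kappa x|b'(x)|}{1+\kappa b(x)}.\tag{2.1}$$
This tends to $1$ at infinity. It tends to $-\infty$ at $x_+$, because $|a'|\to\infty$ and $a^2\le c|a'|$. Hence $\Phi$ has a unique minimizer $x_*>x_+$, which is continuous in $\kappa$. Put $\bar x_r=\max(x_r,x_*)$ and $\Phi(\infty)=\infty$.

The following theorem compares the EM estimators with the truncated SVD of the infeasible matrix $Y=C+p^{-1}G\circ E$.

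**Theorem 2.1** *Suppose Assumptions A.1–A.3 hold, and also A.4 if (Z) or (Z′) is used. Then almost surely*

*(i) $\sigma_j(Y)^2/N\to\Phi(\bar x_j)$ for each fixed $j$;*

*(ii) $\|Y-\hat C_R\|^2-\|Y-S_R(Y)\|^2=o\big(\sigma_{R+1}(Y)^2\big)$ for $0\le R\le R_{\max}$.*

## 3 Determining the Number of Factors via Cross Validation

### 3.1 The limit of the CV criterion

Let $CV(R)=\|\bar G\circ(X-\hat C_R)\|^2$, and let $\hat R$ minimize it over $0\le R\le R_{\max}$. Define
$$\Psi(x)=\frac{a(x)}{p+(1-p)a(x)}+\frac{b(x)}{p+(1-p)b(x)},$$
which decreases strictly to zero. Our main result is the following.

**Theorem 3.1** *Under the conditions of Theorem 2.1, almost surely, $[CV(R)-CV(R_0)]/N\to\infty$ for $R<R_0$, and*
$$\frac{CV(R)-CV(R-1)}{N}\to\bar p\,\Phi(\bar x_R)\,\big[2\Psi(\bar x_R)-1\big]\qquad\text{for }R_0<R\le R_{\max}.\tag{3.1}$$
*Consequently the following hold almost surely for all large $n$.*

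*(i) Suppose $\Psi(x_*)>1/2$, and let $\tau$ solve $\Psi(\tau)=1/2$. If no $x_r$ equals $\tau$, then*
$$\hat R=\#\{r:\sigma_r(X)^2>N\tau\}.$$

*(ii) If $\Psi(x_*)<1/2$, then $\hat R=R_{\max}$.*

**Remark 1** In case (i), $\hat R$ minimizes the criterion $(NT)^{-1}\|X-S_R(X)\|^2+R\tau/T$, which is of the Bai–Ng type. The limit in (3.1) is nonrandom. The conclusions therefore carry over to averages over a fixed number of splits, to CV with cells assigned independently to a fixed number of folds, and to SMJ's stability selection. Under A.4, the variant conjectured by SMJ has the same limit as the two variants that they analyze.

**Remark 2 (White noise)** Let $\mu$ be the Marchenko–Pastur law and write $x=(1+w)(c+w)/w$ with $w>\sqrt c$. Then $a=c/(c+w)$ and $b=1/(1+w)$, so
$$\Phi=\frac{(w+1/p)(w+c/p)}{w},\qquad \Psi=\frac{c}{c+pw}+\frac1{1+pw}.$$
The minimum of $\Phi$ is at $pw=\sqrt c$, where $\Psi=1$. Thus case (i) always applies, and
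$$\tau=1+c+\frac{w_c}{p}+\frac{pc}{w_c},\qquad w_c=\frac{1+c+\sqrt{c^2+14c+1}}{2}.$$
As $p\uparrow1$, $\sqrt\tau$ tends to the hard threshold that minimizes squared error (Perry (2009), Gavish and Donoho (2014)). For $c=1$ this is $4/\sqrt3$.

### 3.2 The consistency of the CV method

Now let $X=C^0+\varepsilon$. The common component $C^0$ is nonrandom, or independent of $\varepsilon$ and conditioned on. We use the following assumption in place of A.1–A.3.

**Assumption A.5** (i) $C^0$ has fixed rank $R_0<R_{\max}$. For some $\gamma\in(0,1/2)$, its nonzero singular values lie in $[n^{1/2+\gamma},n^M]$, and the corresponding singular vectors have entries $O(n^{-\gamma})$.

(ii) ${\rm vec}(\varepsilon)$ is an $M$-Lipschitz function of a standard Gaussian vector, and its entries have mean zero and variance one.

(iii) A.1(i) holds in probability for $\varepsilon$, with nonrandom $\mu$.

Part (ii) includes every centered Gaussian array whose $NT\times NT$ covariance matrix has unit diagonal and bounded spectral norm. It requires neither stationarity nor separability. For (Z) and (Z′), Assumption A.4 is now imposed on $C^0$.

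**Theorem 3.2** *Suppose Assumption A.5 holds, and also A.4 if (Z) or (Z′) is used.*

*(i) If $\Psi(x_*)>1/2$, then $P(\hat R=R_0)\to1$. If $\Psi(x_*)<1/2$, then $P(\hat R=R_{\max})\to1$.*

*(ii) $\Psi(x_*)>1/2$ whenever $p\le1/(2x_+)$. In particular, for a complete panel CV is consistent with the training fraction*
$$\hat p=\frac{\|X-S_{R_{\max}}(X)\|^2}{3T\,\sigma_{R_{\max}+1}(X)^2}.$$

The next result shows that no fixed training fraction works for all approximate factor models.

**Corollary 3.3** *In Theorem 3.2, let $c=1$ and let the columns of $\varepsilon$ be independent stationary Gaussian AR(1) series with unit variance and coefficient $\rho$. Put $g=p/(3+p)$, let $y_p$ be the positive root of*
$$(1-g^2)y^3-py=(1+p)/g,$$
*and set*
$$\beta_p=\frac{1+g^2-y_p^{-2}}{2g},\qquad \rho_p=\Big(\frac{\beta_p-1}{\beta_p+1}\Big)^{1/2}<1.$$
*Then $P(\hat R=R_0)\to1$ if $|\rho|<\rho_p$, and $P(\hat R=R_{\max})\to1$ if $|\rho|>\rho_p$. For (Z) and (Z′), the second conclusion also holds for the strong factor $C^0_{ti}\equiv\alpha$, for every sufficiently small fixed $\alpha>0$.*

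Solving the cubic gives the following values.

| Training fraction $p$ | 0.5 | 0.7 | 0.9 | $\uparrow1$ |
|---|---|---|---|---|
| Critical autocorrelation $\rho_p$ | 0.70 | 0.61 | 0.54 | 0.51 |

**Remark 3 (Comparison with SMJ)** Their Assumption A.7(ii) requires that, for each held-out $(t,i)$, the sum over held-out $(s,j)$ of $|\mathbb E(\varepsilon_{ti}\varepsilon_{sj}\mid\text{training data})|$ be $o_P(\min(N,T))$. In Corollary 3.3, each term with $j\ne i$ is a product of two conditional means. If $\rho\neq0$, a positive fraction of these means is bounded away from zero, so the largest sum is of order at least $NT$. The corollary therefore does not contradict their theorems. It shows that their conclusion cannot be extended to all weakly dependent errors.

**Remark 4 (Rescaling)** Theorem 3.1 conditions on the panel, so any preprocessing that does not use the split is allowed. In particular, the proof of Theorem 3.2 is unchanged if the columns of $X$ are multiplied by data-dependent numbers that tend uniformly to one. This covers unit-specific error variances, once each series is divided by a uniformly ratio-consistent estimate of its idiosyncratic standard deviation.

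## 4 Conclusion

Entrywise CV acts as a threshold on the singular values of the panel, and its consistency is decided by whether $\Psi(x_*)$ exceeds $1/2$. Large training fractions are best for white noise but break down under moderate correlation. A smaller, data-driven fraction removes the problem.

Several cases remain open. We do not treat the boundary $\Psi(x_*)=1/2$, growing $R_{\max}$, very fat tails, or heteroskedasticity that rescaling cannot remove. Strong factors of arbitrary amplitude are covered only for the sequential start. With a zero-filled start they add noise of their own, as in SMJ's simulations, and the boundary may then differ.

## APPENDIX

## A Proofs of the results in Section 2

Divide $X$, $C$ and $E$ by $\sqrt N$. Put
$$\tilde G=G-\mathbb EG,\qquad W=p^{-1}\tilde G\circ E,\qquad Z=E+W,\qquad Y=C+Z=X+W,\qquad \phi=\Phi(x_*).$$
Let $(s_j,u_j,v_j)$ be the singular triples of $Y$, with the vectors completed to bases by setting $s_j=0$. Write $Y_R=S_R(Y)$.

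Script letters $\mathcal E,\mathcal W,\mathcal Z,\mathcal C,\mathcal Y$ denote symmetric dilations, for example $\mathcal E=\left(\begin{smallmatrix}0&E\\E'&0\end{smallmatrix}\right)$. Then $\mathcal C=QJQ'$ and $\mathcal EQ=0$, where $Q={\rm diag}(F,\Lambda)$ and $J$ is the dilation of $\Sigma$.

A set $H$ of indices is *small* if $|H|\le k:=\lceil\ln^2n\rceil$, and $P_H$ is its coordinate projection. All bounds involving $P_H$ are uniform over small sets. The symbol $\varpi(\eta)$ denotes a nonrandom nondecreasing function that tends to zero as $\eta\downarrow0$.

Every concentration bound below fails with probability $O(n^{-L})$ for every $L$. By the Borel–Cantelli lemma, the bounds hold almost surely for large $n$. They do so simultaneously for $G$ and for the $n$ masks obtained by resampling one row or one column of $G$, and for countably many values of the fixed parameters. We fix such a realization. The $o(1)$ terms are uniform over these masks.

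We use three known results besides the inequalities of Hoeffding and Bernstein.

**(F1)** Let $\mathcal H$ be symmetric with independent centered entries on and above the diagonal, $|\mathcal H_{\alpha\beta}|\le Mn^{-\gamma}$ and $\sum_\beta\mathbb E\mathcal H_{\alpha\beta}^2\le M$. For nonrandom symmetric $A$ and positive definite $B$,
$$\lambda_{\max}(A+\mathcal H)\le\lambda_{\max}\big(A+B^{-1}+\mathbb E[\mathcal HB\mathcal H]\big)+o(1),$$
where the remainder and the failure probability are uniform in $A$ and $B$. This combines Theorem 2.4, Corollary 2.3 and formula (1.6) in Bandeira et al. (2024). The first of these is due to Brailovskaya and van Handel (2024), and the last to Lehner (1999).

**(F2)** Let $f$ be a function of independent binary variables. If the squared changes from flipping one variable always sum to at most $v$, then $P(|f-\mathbb Ef|>t)\le2e^{-t^2/(2v)}$ (Boucheron et al. (2013), Theorem 6.7).

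**(F3)** A convex $\lambda$-Lipschitz function of independent variables in $[-1,1]$ exceeds its mean by $t$ with probability at most $e^{-t^2/(8\lambda^2)}$ (Boucheron et al. (2013), Theorem 6.10).

To prove Theorem 2.1, we need five lemmas.

**Lemma A.1** *(i) For every $D$ of bounded rank there are small sets $H,H'$ such that $\|\tilde G\circ[(I-P_H)D(I-P_{H'})]\|_{\rm sp}=o(1)\|D\|$, uniformly in $D$.*

*(ii) $\langle\tilde G\circ D,D\rangle=o(1)\|D\|^2$, uniformly over $D$ with $(I-FF')D(I-\Lambda\Lambda')=0$.*

*(iii) Under A.4, $\|\tilde G\circ C\|_{\rm sp}=o(1)$.*

**Proof.** (i) By Hoeffding's inequality, a net and a union bound, every $k\times k$ submatrix of $\tilde G$ has spectral norm at most $M\sqrt{k\ln n}$. The function $\|\tilde G\circ uv'\|_{\rm sp}^2$ is convex in $(u_t^2)$ and, separately, in $(v_i^2)$. The extreme points of $\{0\le w_t\le1/k,\ \sum w_t\le1\}$ are the vectors $k^{-1}1_H$ with $H$ small. Hence
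$$\|\tilde G\circ uv'\|_{\rm sp}\le M\sqrt{(\ln n)/k}$$
whenever $\|u\|,\|v\|\le1$ and $\|u\|_\infty,\|v\|_\infty\le k^{-1/2}$. Let $H$ and $H'$ contain the $k$ rows and the $k$ columns of $D$ with the largest leverage. Outside these sets the singular vectors of $D$ have entries at most $Mk^{-1/2}$. Now sum over the SVD of $D$.

(ii) This is the tangent-space estimate of Candès and Recht (2009). Let $w_{ti}$ be the projection of $e_te_i'$ on the subspace in question. The quadratic form is that of $\sum\tilde G_{ti}\,w_{ti}\otimes w_{ti}$. Since $\|w_{ti}\|^2\le Mn^{-2\gamma}$ and $\sum w_{ti}\otimes w_{ti}$ is a projection, the matrix Bernstein inequality gives the claim.

(iii) We have $|C_{ti}|\le\|e_t'C\|\,\|e_i'\Lambda\|\le Mn^{-\gamma}$. Apply (F1) with $A=0$ and $B=hI$, and then let $h\to\infty$. ■

For $x\ge x_*$ define
$$z=\sqrt{\Phi(x)},\qquad\omega_1=\frac{z}{1+\kappa b},\qquad\omega_2=\frac z{1+\kappa a},\qquad\mathcal M=\big[{\rm diag}(\omega_1I_T,\omega_2I_N)-\mathcal E\big]^{-1}.$$
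Since $\omega_1\omega_2=x\ge x_*>x_+$, the matrix $\mathcal M$ is positive definite and bounded, including at $x=x_*$. Put $\mathcal R=(z-\mathcal Z)^{-1}$.

**Lemma A.2** *(i) $\sigma_j(Z)^2\to\phi$ for each fixed $j$.*

*(ii) For fixed $x>x_*$ and $L=(Q,P_H)$, $\|L'(\mathcal R-\mathcal M)L\|_{\rm sp}\to0$. Also $P_H\mathcal Z^mQ\to0$ for each $m\ge0$.*

*(iii) Let $\Delta$ be diagonal, independent of $G$, with independent centered entries in $[-1,1]$. For fixed small $|h|$, $\lambda_{\max}(\mathcal Z+h\Delta)\le\sqrt\phi+Mh^2+o(1)$.*

**Proof.** *Step 1: the upper bounds.* Let $\mathcal S[A]$ be the diagonal matrix with entries $\kappa\sum_\beta\mathcal E_{\alpha\beta}^2A_{\beta\beta}$. Then $\|\mathcal S[A]\|_{\rm sp}\le M\|A\|_{\rm sp}$. For symmetric $A$,
$$\mathbb E[\mathcal WA\mathcal W]=\mathcal S[A]+\kappa\,\mathcal E\circ\mathcal E\circ A,\qquad\|\mathcal E\circ\mathcal E\circ A\|_{\rm sp}\le Mn^{-\gamma}\|A\|_{\rm sp}.\tag{A.1}$$
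The inequality follows by bounding absolute row sums with the Cauchy–Schwarz inequality.

The diagonal blocks of $\mathcal M$ are $\omega_2(x-EE')^{-1}$ and $\omega_1(x-E'E)^{-1}$. Expanding them in powers of $1/x$ and using A.3 gives $\mathcal S[\mathcal M]={\rm diag}(\kappa\omega_1bI_T,\kappa\omega_2aI_N)+o(1)$. Equivalently,
$$\mathcal E+\mathcal M^{-1}+\mathcal S[\mathcal M]=zI+o(1)\tag{A.2}$$
in spectral norm. Applying (F1) with $A=\mathcal E$ and $B=\mathcal M(x_*)$ yields $\|Z\|_{\rm sp}\le\sqrt\phi+o(1)$.

For (iii), condition on $\Delta$ and use $A=\mathcal E+h\Delta$ and
$$B=(\mathcal M^{-1}-h\Delta)^{-1}=\mathcal M+h\mathcal M\Delta\mathcal M+O(h^2),$$
again at $x_*$. It remains to check that $\mathcal S[\mathcal M\Delta\mathcal M]=o(1)$. Its $\alpha$th entry is $\sum_iw_i\Delta_{ii}$, where $w_i=\kappa\sum_\beta\mathcal E_{\alpha\beta}^2\mathcal M_{\beta i}^2$. Since $\max w_i\le Mn^{-2\gamma}$ and $\sum w_i\le M$, Hoeffding's inequality applies.

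*Step 2: the resolvent far from the spectrum.* Fix $x_0>x_*$ and regard all quantities as functions of $\zeta=\sqrt x$. They extend analytically to a connected domain $\mathcal D$ formed by the exterior of a large disc and a thin neighborhood of $[\sqrt{x_0},\infty)$. By Step 1, $\mathcal R$ and $\mathcal M$ are uniformly bounded on $\mathcal D$, and (A.2) holds at each point.

Take $\zeta=iy$ with $y$ large, so that $\|\mathcal R\|_{\rm sp}\le2/y$ for every mask. Flipping one entry of $G$ changes $\mathcal Z$ by $\Theta=\pm p^{-1}\mathcal E_{\alpha\beta}(e_\alpha e_\beta'+e_\beta e_\alpha')$, and
$$\mathcal R^{\rm flip}-\mathcal R=\mathcal R\Theta\mathcal R+\mathcal R\Theta\mathcal R^{\rm flip}\Theta\mathcal R.\tag{A.3}$$
For fixed unit vectors $u,v$, put $\chi=\mathcal Ru$ and $\psi=\mathcal Rv$. The change in $u'\mathcal Rv$ is at most
$$M|\mathcal E_{\alpha\beta}|(|\chi_\alpha\psi_\beta|+|\chi_\beta\psi_\alpha|)+M\mathcal E_{\alpha\beta}^2(|\chi_\alpha\psi_\alpha|+|\chi_\beta\psi_\beta|).$$
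The squares of these bounds sum to at most $Mn^{-2\gamma}$. By (F2), $|u'(\mathcal R-\mathbb E\mathcal R)v|\le n^{-\gamma/2}$.

For a Bernoulli variable $g$, $\mathbb E[(g-p)f(g)]=p(1-p)[f(1)-f(0)]$. Together with (A.3), this gives
$$\mathbb E(\mathcal W\psi)_\alpha=\kappa\sum_\beta\mathcal E_{\alpha\beta}^2\,\mathbb E(\mathcal R_{\beta\beta}\psi_\alpha+\mathcal R_{\alpha\beta}\psi_\beta)+O\Big(\sum_\beta|\mathcal E_{\alpha\beta}|^3\,\mathbb E(|\psi_\alpha|+|\psi_\beta|)\Big).$$
The remainder has Euclidean norm $O(n^{-\gamma})$, because $\sum_\beta|\mathcal E_{\alpha\beta}|^3\le Mn^{-\gamma}$. So does the term containing $\mathcal R_{\alpha\beta}$, by (A.1). Since the $\mathcal R_{\beta\beta}$ are concentrated, $\bar{\mathcal R}=\mathbb E\mathcal R$ satisfies
$$(z-\mathcal E-\mathcal S[\bar{\mathcal R}])\bar{\mathcal R}=I+o(1).$$
By (A.2), $\mathcal M$ satisfies the same equation. Subtracting gives
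$$\|\bar{\mathcal R}-\mathcal M\|_{\rm sp}\le My^{-2}\|\bar{\mathcal R}-\mathcal M\|_{\rm sp}+o(1).$$
Thus $L'(\mathcal R-\mathcal M)L\to0$ at $\zeta=iy$. The normalized traces of the two diagonal blocks of $\mathcal R-\mathcal M$ also tend to zero.

*Step 3: continuation.* Apply Vitali's theorem to the traces and to arbitrary sequences of unit bilinear forms of $L'(\mathcal R-\mathcal M)L$. The limits extend to $\mathcal D$, locally uniformly. Next, $\mathcal MQ=Q\,{\rm diag}(\omega_1^{-1}I_K,\omega_2^{-1}I_K)$ and $P_HQ\to0$, so $P_H\mathcal RQ\to0$. Cauchy's formula on a large circle gives $P_H\mathcal Z^mQ\to0$. This proves (ii).

Finally, suppose $\sigma_j(Z)\le\sqrt\phi-\delta$ along a subsequence. Along a further subsequence, $N^{-1}{\rm tr}\,\mathcal R_{11}$ and $N^{-1}{\rm tr}\,\mathcal R_{22}$ converge to Stieltjes transforms $m_1(z)$ and $m_2(z)$ that are analytic near $\sqrt\phi$. For $z>\sqrt\phi$ these equal $\omega_2a$ and $\omega_1b$. Hence $x(z)=(z-\kappa m_1)(z-\kappa m_2)$ is differentiable at $\sqrt\phi$. Differentiating $\Phi(x(z))=z^2$ there contradicts $\Phi'(x_*)=0$. This proves (i). ■

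Define $\mathcal N(v)=\sum_j(\phi-s_j^2)_+(v_j'v)^2$, which measures how far below the spectral edge $v$ lies. Define $\mathcal N(u)$ for left vectors in the same way.

**Lemma A.3** *(i) $s_j^2\to\Phi(\bar x_j)$ for each fixed $j$.*

*(ii) Uniformly over $\|v\|\le1$, $\|P_Hv\|^2+\|P_HZv\|^2\le M\mathcal N(v)+o(1)$.*

*(iii) Let $\Delta$ be an $N\times N$ matrix as in Lemma A.2(iii), and fix $\eta>0$. Uniformly over $\|v\|\le1$ with $\mathcal N(v)\le\eta$, we have $|v'\Delta v|\le\varpi(\eta)+o(1)$.*

*The analogues of (ii) and (iii) hold for left vectors.*

**Proof.** (i) We use the usual finite-rank reduction; see Benaych-Georges and Nadakuditi (2012). Fix $x>x_*$ different from every $x_r$, and put $A=Q'\mathcal RQ$. Since $z-\mathcal Z$ is positive definite, the number of $s_j$ above $z$ equals the number of negative eigenvalues of $A^{-1}-J$. Up to $o(1)$, this matrix is the direct sum of the blocks
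$$\begin{pmatrix}\omega_1&-\sigma_r(X)\\-\sigma_r(X)&\omega_2\end{pmatrix},\qquad r\le K.\tag{A.4}$$
Their determinants are $x-\sigma_r(X)^2$, and their eigenvalues stay away from zero. The count is therefore $\#\{r:x_r>x\}$. Together with $s_j\ge\sigma_{j+K}(Z)$, this proves (i).

(ii) Call $j$ an *outlier* index if $x_j>x_*$, and a *bulk* index otherwise. For an outlier, put $o=(u_j',v_j')'$. The vector $q=\mathcal Co/s_j=o-\mathcal Zo/s_j$ is bounded and lies in the range of $Q$. The series $o=\sum_m(\mathcal Z/s_j)^mq$ converges geometrically. Lemma A.2(ii) then gives $P_Ho\to0$ and $P_H\mathcal Zo\to0$. It remains to treat $v$ in the span of the bulk vectors.

For small $\delta>0$, choose $x=x_\delta>x_*$ with $\Phi(x_\delta)=\phi+\delta$. Woodbury's identity gives
$$(z-\mathcal Y)^{-1}=\mathcal R+\mathcal RQ\big[A^{-1}(A^{-1}-J)^{-1}A^{-1}-A^{-1}\big]Q'\mathcal R.$$
Hence
$$P_H(z-\mathcal Y)^{-1}P_H=P_H\mathcal MP_H+o(1),\qquad Q'(z-\mathcal Y)^{-1}Q=(A^{-1}-J)^{-1}.\tag{A.5}$$
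The lower diagonal block of $(z-\mathcal Y)^{-1}$ is $z\sum_jv_jv_j'/(\phi+\delta-s_j^2)$. Its outlier terms are bounded uniformly in small $\delta$. Its bulk part $B_\delta$ is positive semidefinite. By (A.5), $\|P_HB_\delta P_H\|_{\rm sp}\le M$ for large $n$, with $M$ independent of $\delta$. The Cauchy–Schwarz inequality now gives
$$\|P_Hv\|^2\le M\sum_{\rm bulk}(\phi+\delta-s_j^2)(v_j'v)^2\le M(\mathcal N(v)+\delta).$$
Since $\delta$ is arbitrary, the first bound follows, and the same argument applies to left vectors.

Next, $Yv$ is a bounded bulk vector with $\mathcal N(Yv)\le M\mathcal N(v)$. The vector $Cv=Yv-Zv$ is bounded and lies in the range of $F$, so $P_HCv\to0$. This gives the bound for $P_HZv$.

(iii) We may assume that $\eta$ is small. Put $\delta=\sqrt\eta$, and let $\Pi$ project on the $v_j$ with $s_j^2\ge\phi-\delta$. Then $\|v-\Pi v\|^2\le\delta$, so it suffices to bound $\Pi\Delta\Pi$. By (ii), $\max_i\Pi_{ii}\le M\delta+o(1)$.

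For an outlier $j$, set the $k$ largest coordinates of $v_j$ to zero. The result $\bar v$ satisfies $\|\bar v-v_j\|=o(1)$ and $\|\bar v\|_\infty\le k^{-1/2}$. Given $G$, the quantity $\|\Pi\Delta\bar v\|$ is convex and $k^{-1/2}$-Lipschitz in the diagonal of $\Delta$, with mean square at most $\max_i\Pi_{ii}$. By (F3),
$$\|\Pi\Delta v_j\|\le M\sqrt\delta+o(1).$$

It remains to treat a unit bulk vector $v$ in the range of $\Pi$. Put $u=Yv/\|Yv\|$. By (A.4), $\|(A^{-1}-J)^{-1}\|_{\rm sp}\le M/(x_\delta-x_*)$ for large $n$. The second identity in (A.5) and the Cauchy–Schwarz argument above give
$$\|F'u\|^2\le\frac{M\delta}{x_\delta-x_*}.$$
The right side tends to zero with $\delta$, because $\Phi'(x_*)=0$. Since $Cv$ is bounded and lies in the range of $F$,
$$u'Zv=\|Yv\|-u'Cv\ge\sqrt\phi-\varpi(\delta).$$
Testing Lemma A.2(iii), for ${\rm diag}(0,\Delta)$, against $(u',v')'/\sqrt2$ gives
$$\tfrac h2\,v'\Delta v\le Mh^2+\varpi(\delta)+o(1).$$
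Take $h=\pm\varpi(\delta)^{1/2}$. ■

For $B$ of rank at most $R$, define
$$d_R(B)=\|Y-B\|^2-\|Y-Y_R\|^2,\qquad \Xi(B)=\tilde G\circ(B-C).$$
We repeatedly use $|\langle A,D\rangle|\le M\|A\|_{\rm sp}\|D\|$ for $D$ of bounded rank. The identity $d_R(B)=\|B-Y_R\|^2-2\langle Y-Y_R,B-Y_R\rangle$ and the bound $\|Y_R-C\|_{\rm sp}\le s_{R+1}+\|Z\|_{\rm sp}$ give
$$\|B-Y_R\|\le d_R(B)^{1/2}+Ms_{R+1},\qquad\|Y_R-C\|\le Ms_{R+1}.\tag{A.6}$$
Expanding the training loss gives
$$\|G\circ(X-B)\|^2=\text{const}+p\|Y-B\|^2+\langle\Xi(B),B-C\rangle.\tag{A.7}$$

The next lemma is the key step. It shows that the last term of (A.7) is of smaller order than the excess $d_R(B)$, although there may be no eigenvalue gap at $R$.

**Lemma A.4** *Fix $R\ge1$ and $\eta\in(0,1]$. Uniformly over $B$ of rank at most $R$ with $d_R(B)\le\eta s_R^2$, the matrix $D=B-C$ satisfies*

*(i) $\|P_HD\|+\|DP_H\|+\|\Xi(B)\|_{\rm sp}\le(M\sqrt\eta+o(1))s_R$;*

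*(ii) $|\langle\Xi(B),D\rangle|\le(\eta\,\varpi(\eta)+o(1))s_R^2$.*

**Proof.** (i) By (A.6), $\|D\|\le Ms_R$. Let $V$ have $R$ orthonormal columns whose span contains the row space of $B$. Then
$$d_R(B)=\|(Y-B)V\|^2+\sum_{j\le R}s_j^2-\|YV\|^2\ge\|(Y-B)V\|^2+\sum_{j>R}(s_R^2-s_j^2)\|V'v_j\|^2.$$
Since $s_R^2\ge\phi-o(1)$, it follows that
$$\mathcal N(v)\le\phi\,d_R(B)/s_R^2+o(1)\quad\text{for all unit }v\in{\rm span}(V).\tag{A.8}$$
The matrix $D(I-VV')=-C(I-VV')$ has norm at most $\|D\|$, and its columns lie in the range of $F$. Therefore
$$P_HD=P_HDVV'+o(s_R).\tag{A.9}$$
Now $DV=ZV-(Y-B)V$, so (A.8) and Lemma A.3(ii) bound $\|P_HD\|$. The bound for $\|DP_H\|$ is symmetric. Lemma A.1(i) then bounds $\Xi(B)$.

(ii) Choose $H,H'$ by Lemma A.1(i). In the sum $\sum\tilde G_{ti}D_{ti}^2$, the cells with $t\notin H$ and $i\notin H'$ contribute $o(s_R^2)$. By (A.9), part (i) and Lemma A.3(ii),
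$$\|P_HDP_{H'}\|\le\|P_HD\|\,\|P_{H'}V\|+o(s_R)\le(M\eta+o(1))s_R.$$
So the cells in $H\times H'$ contribute at most $(M\eta^2+o(1))s_R^2$. By inclusion–exclusion, symmetry, (A.9) and part (i), it now suffices to show that
$$\max_t\|V'\Delta_tV\|_{\rm sp}\le\varpi(\eta)+o(1),\qquad\Delta_t={\rm diag}(\tilde G_{t1},\dots,\tilde G_{tN}).\tag{A.10}$$

We decouple one row, in the spirit of Ma et al. (2020). Let $Y^t$ be $Y$ with row $t$ of the mask resampled. It has the same law as $Y$ and is independent of $\Delta_t$. The difference $Y^t-Y$ is supported on row $t$ and has norm at most $M$. Part (i), applied to both $Y$ and $Y^t$, gives
$$\|Y^t-B\|^2-\|Y^t-S_R(Y^t)\|^2\le d_R(B)+M\big\|e_t'\big(B-S_R(Y^t)\big)\big\|\le(M\sqrt\eta+o(1))s_R^2.$$
Also $\sigma_R(Y^t)\asymp s_R$. Applying (A.8) and Lemma A.3(iii) to $Y^t$ proves (A.10). ■

**Lemma A.5** *Let $B^{(\ell)}$ be the EM iterates at rank $R$. If $d_R(B^{(0)})=o(s_R^2)$, then $\sup_\ell d_R(B^{(\ell)})=o(s_R^2)$ and $\sup_\ell\|B^{(\ell+1)}-B^{(\ell)}\|=o(s_R)$.*

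**Proof.** The EM step is $B^+=S_R(A)$, where
$$A=B+G\circ(X-B)=(1-p)B+pY-\Xi(B).\tag{A.11}$$
It does not increase the training loss, because
$$\|G\circ(X-B^+)\|\le\|A-B^+\|\le\|A-B\|=\|G\circ(X-B)\|.$$
Expanding the middle inequality with (A.11) gives
$$p\,d_R(B^+)+(1-p)\|B^+-B\|^2\le p\,d_R(B)+M\|\Xi(B)\|_{\rm sp}\|B^+-B\|.\tag{A.12}$$

Fix a small $\eta$ and let $n$ be large, so that $d_R(B^{(0)})\le\eta s_R^2$. Suppose that an iterate $B$ has $d_R(B)\le3\eta s_R^2$. By (A.12) and Lemma A.4(i), $d_R(B^+)\le M_0\eta s_R^2$, with $M_0$ independent of $\eta$. By Lemma A.4(ii), the last term in (A.7) is at most $p\eta s_R^2$ in absolute value, both at $B^+$ and at $B^{(0)}$. The training loss at $B^+$ is no larger than at $B^{(0)}$, so $d_R(B^+)\le3\eta s_R^2$.

By induction this bound holds for every iterate. Since $\eta$ is arbitrary, the first claim follows. The second follows from (A.12) and Lemma A.4(i). ■

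**Proof of Theorem 2.1.** Part (i) is Lemma A.3(i). For (ii), it suffices to work along subsequences on which the ratios $s_{R+1}/s_R$ converge. Call $R$ a *gap* if $R=0$ or $s_{R+1}/s_R\to0$. Call $B$ *accurate* at rank $R$ if $d_R(B)=o(s_{R+1}^2)$.

*Step 1: two inequalities.* If $\sigma_{R+1}(A)\le\vartheta\sigma_R(A)$ with $\vartheta>0$, then $S_R(A)$ is also a best rank-$R$ approximation of $S_R(A)+(A-S_R(A))/\vartheta$. Hence, for ${\rm rank}(B)\le R$,
$$2\langle A-S_R(A),B-S_R(A)\rangle\le\vartheta\|B-S_R(A)\|^2;\tag{A.13}$$
compare Liu and Barber (2020). In particular, $d_R(B)\ge\|B-Y_R\|^2/2$ at a gap.

Next, suppose $\|Y^\sharp-Y\|_{\rm sp}\le\nu$, and suppose $B$ is within $\delta$ of optimal, in squared error, as a rank-$R$ approximation of $Y^\sharp$. Then $d_R(B)\le\delta+M\nu\|B-Y_R\|$. By the first inequality in (A.6),
$$d_R(B)\le2\delta+M\nu(\nu+s_{R+1}).\tag{A.14}$$
This argument applies to any pair of matrices.

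*Step 2: consequences of accuracy.* If $B$ is accurate and $D=B-C$, then
$$\|D\|\le Ms_{R+1},\qquad\|P_HD\|+\|DP_H\|+\|\Xi(B)\|_{\rm sp}=o(s_{R+1}).\tag{A.15}$$
The first bound is (A.6). If $R$ is not a gap, the second is Lemma A.4(i). At a gap,
$$B=Y_R+o(s_{R+1})=Y_{R+1}-s_{R+1}u_{R+1}v_{R+1}'+o(s_{R+1}).$$
Apply Lemma A.4(i) to $Y_{R+1}$, Lemma A.3(ii) to $u_{R+1}$ and $v_{R+1}$, and then Lemma A.1(i).

*Step 3: contraction at a gap $R\ge1$.* Suppose $d_R(B^{(0)})=o(s_R^2)$. By Lemma A.5, $\Gamma=B-Y_R$ has norm $o(s_R)$, uniformly over the iterates $B$. Write (A.11) as
$$A=A^*+(1-G)\circ\Gamma-\Xi(Y_R),\qquad A^*=(1-p)Y_R+pY.$$
Here $S_R(A^*)=Y_R$, and both $A$ and $A^*$ satisfy (A.13) with $\vartheta=o(1)$. Apply it to the pairs $(A,Y_R)$ and $(A^*,B^+)$ and add. With $\Gamma^+=B^+-Y_R$, we obtain
$$(1-o(1))\|\Gamma^+\|^2\le\langle A-A^*,\Gamma^+\rangle\le\big(\|(1-G)\circ\Gamma\|+o(s_{R+1})\big)\|\Gamma^+\|.$$

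Let $U$ be an orthonormal basis of the column space of $B$, and let $V=(v_1,\dots,v_R)$. Then $(I-UU')\Gamma(I-VV')=0$. Also $\|(I-FF')U\|\le\|B-C\|/\sigma_R(B)=o(1)$, and likewise $\|(I-\Lambda\Lambda')V\|=o(1)$. Thus $(I-FF')\Gamma(I-\Lambda\Lambda')=o(\|\Gamma\|)$. Lemma A.1(ii) now gives $\|(1-G)\circ\Gamma\|^2=(1-p+o(1))\|\Gamma\|^2$. Hence, for a constant $\varrho<1$ and all $\ell$,
$$\|B^{(\ell)}-Y_R\|\le\varrho^\ell\|B^{(0)}-Y_R\|+o(s_{R+1}).\tag{A.16}$$

*Step 4: the three schemes.* Note that $B+p^{-1}G\circ(X-B)=Y-p^{-1}\Xi(B)$.

For (S), use induction from $\hat C_0=0$. If $\hat C_{R-1}$ is accurate, (A.15) and (A.14) show that the starting value at rank $R$ has $d_R=o(s_R^2)$. If $R$ is not a gap, Lemma A.5 gives accuracy. At a gap, accuracy follows from (A.16), because $s_R\le n^M$ and $\ell_R/\ln n\to\infty$.

For (Z), Lemma A.1(iii) and (A.14) show that the starting value is already accurate. Lemma A.5 and (A.16) preserve accuracy. In both schemes the bounds are uniform in $\ell$, so they pass to limit points.

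For (Z′), the case of no iterations is covered by (Z). Otherwise let $B^+=S_{R_{\max}}(A)$ be an iterate at rank $R_{\max}$, with predecessor $B$. Put $Y^\sharp=B^++(A-B^+)/p$. Since $s_{R_{\max}}$ is bounded, Lemmas A.4 and A.5 give
$$\|Y^\sharp-Y\|_{\rm sp}=\|\kappa(B-B^+)-\Xi(B)/p\|_{\rm sp}=o(1).$$
The row and column spaces of $A-B^+$ are orthogonal to those of $B^+$. The excess error of $S_R(B^+)$ as a rank-$R$ approximation of $Y^\sharp$ is therefore $\sum_{j\le R}[\sigma_j(Y^\sharp)^2-\sigma_j(B^+)^2]$, a sum of nonnegative terms. It is $o(1)$ at $R=R_{\max}$, by (A.14) with $Y$ and $Y^\sharp$ exchanged. Hence it is $o(1)$ for every $R$, and (A.14) gives accuracy. ■

## B Proofs of the results in Section 3

**Proof of Theorem 3.1.** We keep the normalization of Appendix A. Let $D=\hat C_R-C$ and $\pi=\bar p/(1-p)$. Then
$$CV(R)=\|\bar G\circ E\|^2+\langle\bar G\circ D,D-2E\rangle.$$
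Given $G$, the matrix $\check G=\bar G-\pi(1-G)$ has independent, centered, bounded entries. Lemma A.1(i) therefore holds for $\check G$, and (A.15) gives $\langle\check G\circ D,D\rangle=o(s_{R+1}^2)$. Since $D$ is determined by $G$, Hoeffding's inequality and A.2 give $\langle\check G\circ D,E\rangle=o(s_{R+1})$. So we may replace $\bar G$ by $\pi(1-G)$.

Subtract (A.7) from $\|X-B\|^2=\|Y-B\|^2+2\langle W,B-C\rangle+\text{const}$. Theorem 2.1(ii) and (A.15) then yield
$$\pi^{-1}CV(R)=\text{const}-(1-p)\sum_{j\le R}s_j^2+2\langle W,\hat C_R-C\rangle+o(s_{R+1}^2),\tag{B.1}$$
where the constant does not depend on $R$. The inner product is $O(s_{R+1})$. If $R<R_0$, then $s_{R+1}\to\infty$, and the first assertion follows.

Now let $R\ge R_0$. We find the inner product by differentiating an optimal value, a device that Bandeira et al. (2024) use for eigenvector overlaps. Put $Y(\theta)=Y+\theta W$. The proofs of Lemma A.2 and Lemma A.3(i) apply to $Y(\theta)$ with $\kappa$ replaced by $(1+\theta)^2\kappa$. Showing the dependence on $\kappa$ explicitly, we have for $j>R_0$
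$$\sigma_j(Y(\theta))^2\to f_j\big((1+\theta)^2\kappa\big),\qquad f_j(\kappa)=\inf_{x>x_j}\Phi_\kappa(x).$$
The optimizer $\bar x_j$ is continuous in $\kappa$, so the envelope theorem gives
$$\kappa f_j'(\kappa)=\kappa\,\partial_\kappa\Phi(\bar x_j)=(1-p)\Phi(\bar x_j)\Psi(\bar x_j).$$

Since $R_0$ is a gap, every $B$ of rank at most $R_0$ satisfies
$$\|Y(\theta)-B\|^2-\|Y(\theta)-Y_{R_0}\|^2=d_{R_0}(B)-2\theta\langle W,B-Y_{R_0}\rangle\ge-M\theta^2.$$
Using $\hat C_R$ as a competitor at rank $R$, we obtain
$$\begin{aligned}\sum_{R_0<j\le R}\sigma_j(Y(\theta))^2&\ge\|Y(\theta)-Y_{R_0}\|^2-\|Y(\theta)-\hat C_R\|^2-M\theta^2\\&=\sum_{R_0<j\le R}s_j^2+2\theta\langle W,\hat C_R-Y_{R_0}\rangle-M\theta^2+o(1).\end{aligned}$$
Let $n\to\infty$, and then let $\theta\to0$ from each side. This gives
$$\langle W,\hat C_R-Y_{R_0}\rangle\to(1-p)\sum_{R_0<j\le R}\Phi(\bar x_j)\Psi(\bar x_j).$$
Substitution in (B.1) proves (3.1). In case (i), $\tau>x_*$, so the limiting increment is negative when $x_R>\tau$ and positive when $x_R<\tau$. In case (ii), every limiting increment is negative. ■

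**Proof of Theorem 3.2.** We return to the original units.

(i) It suffices to verify A.1–A.3 almost surely with $K=R_0$, and then to condition on $X$. Let $U^0,V^0$ contain the singular vectors of $C^0$. By Gaussian concentration, with a net for the first bound, almost surely for large $n$
$$\|\varepsilon\|_{\rm sp}\le M\sqrt n,\qquad\|\varepsilon\|_\infty+\|\varepsilon V^0\|_\infty+\|\varepsilon'U^0\|_\infty\le\ln n.$$
Concentration of the spectral norm and of Lipschitz spectral statistics also makes the convergence in A.5(iii) almost sure.

On the ball $\|\varepsilon\|_{\rm sp}\le M\sqrt n$, the function $[(\varepsilon'\varepsilon/N)^m]_{ii}$ is $Mn^{-1/2}$-Lipschitz. Concentration of a Lipschitz extension shows that it is uniformly within $o(1)$ of a constant $w_i\in[0,M]$. The Lipschitz function $(\sum_iw_i\varepsilon_{ti}^2)^{1/2}$ is uniformly within $\ln n$ of its root mean square $(\sum_iw_i)^{1/2}$. The same holds for columns, so $\varepsilon$ satisfies A.3.

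We now pass from $\varepsilon$ to $E=\varepsilon-(C-C^0)$. Assumption A.1 follows from Weyl's inequalities and the bounded rank of $C-C^0$. Since $\|C-C^0\|_{\rm sp}\le2\|\varepsilon\|_{\rm sp}$,
$$\|(I-U^0U^{0\prime})F\|+\|(I-V^0V^{0\prime})\Lambda\|\le M\sqrt n/\sigma_{R_0}(X)\le Mn^{-\gamma}.$$
Thus $F$ and $\Lambda$ have entries $O(n^{-\gamma})$. Write
$$C-C^0=\varepsilon\Lambda\Lambda'-C^0(I-\Lambda\Lambda').$$
The second term has norm $O(\sqrt n)$, and its columns lie in the range of $U^0$. By the preceding bounds, $C-C^0$ has entries $O(n^{1/2-\gamma})$ and rows of norm $o(\sqrt n)$. By symmetry its columns also have norm $o(\sqrt n)$. This proves A.2 and transfers A.4 from $C^0$ to $C$.

It also gives $\max_t\sum_i|E_{ti}^2-\varepsilon_{ti}^2|=o(n)$, and likewise for columns. The matrix $(E'E/N)^m-(\varepsilon'\varepsilon/N)^m$ has bounded rank and norm, so its diagonal has bounded $\ell_1$ norm. Since $\|\varepsilon\|_\infty^2=o(n)$, Assumption A.3 passes to $E$.

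(ii) At $x_*$ the slope (2.1) vanishes. Using $|a'|\le a/(x-x_+)$ and $|b'|\le b/(x-x_+)$, we obtain
$$(1-p)\Psi(x_*)\ge1-x_+/x_*.$$
If $\Psi(x_*)\le1/2$, this forces $x_*<2x_+$. The second term of $\Psi$ also forces $p>b(x_*)\ge1/x_*$. Hence $p>1/(2x_+)$. Finally, $\hat p\to1/(3x_+)$ almost surely, and $\hat p$ is fixed once we condition on $X$. ■

**Proof of Corollary 3.3.** Put $\beta=(1+\rho^2)/(1-\rho^2)$. The eigenvalues of the AR(1) correlation matrix lie in the range of $\lambda(\omega)=(\beta-\sqrt{\beta^2-1}\cos\omega)^{-1}$. Their limiting law is that of $\lambda(\omega)$ with $\omega$ uniform on $[0,2\pi]$. Define
$$x(a)=\frac1a+\frac1{2\pi}\int_0^{2\pi}\frac{\lambda(\omega)\,d\omega}{1-a\lambda(\omega)}=\frac1a+y(a),\qquad y(a)=(1-2\beta a+a^2)^{-1/2},$$
for $0<a<a_1=\beta-\sqrt{\beta^2-1}$. This function is convex and has an interior minimum.

By Silverstein and Choi (1995), its minimum value is $x_+$, and its decreasing branch is the inverse of $a(\cdot)=b(\cdot)$. By Bai and Silverstein (1998), $\|\varepsilon\|_{\rm sp}^2/N\to x_+$. The derivative of $x(a)$ vanishes at the minimum, which gives the integral condition in A.1(i). So A.5(ii) and (iii) hold.

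Now $\Psi=1/2$ exactly when $a=g$. The function $x(a)(1+\kappa a)^2$ decreases on $(0,a(x_*))$ and increases on $(a(x_*),a_1)$. If $g\ge a_1$, then $\Psi(x_*)<1/2$, and also $\beta>\beta_p$. Otherwise the derivative at $a=g$ has the sign of
$$2g\,x'(g)+(1-p)x(g)=(1-g^2)y(g)^3-p\,y(g)-(1+p)/g.$$
Thus $\Psi(x_*)-1/2$ has the sign of $y_p-y(g)$, which is the sign of $\beta_p-\beta$. Remark 2 shows that $\beta_p>1$. The first two claims follow from Theorem 3.2.

Suppose that the last claim fails. Then there are $\alpha_m\downarrow0$ for which $P(\hat R\ne R_{\max})$ does not tend to zero. For each $m$ choose a finite block of sample sizes on which these probabilities sum to at least one. Choose the blocks successively, and so late that $\alpha_m\sqrt{NT}\ge n^{3/4}$ on block $m$. Use amplitude $\alpha_m$ on block $m$, with independent draws across sample sizes.

The resulting sequence satisfies A.4 and A.5. By the proof of Theorem 3.2, almost surely $\hat R=R_{\max}$ eventually. This contradicts the second Borel–Cantelli lemma. ■
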